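# Correlation Clustering from Signs Alone: Lower Bounds under Global Weight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In min-disagreement correlation clustering, each pair of objects has one weight in favor of grouping it and one against. Mandaglio, Tagarelli and Gullo showed that Pivot remains a 5-approximation whenever the *target ratio* $t$, the largest gap between the two weights of a pair divided by their average sum, is at most 1. They noted that guarantees carry over with no reweighting for every *sign-only* algorithm, that is, one that only asks which weight of each pair is larger. We study how good such algorithms can be, allowing them unlimited time. For every $0<t\le1$, the best deterministic factor is exactly $3/(3-2t)$. The best randomized factor is strictly smaller. We determine it to within $1/300$ for all $t\le 3/4$, and exactly for infinitely many $t$. At $t=1$ it lies between $7/3$ and $19/7$. The bound $7/3$ holds asymptotically even if the algorithm is also given all relabeling-invariant statistics of the weights and $o(n)$ further bits, where $n$ is the number of objects. For $t>1$ no finite factor is possible. For each fixed $t<1$, our upper bounds can be approached arbitrarily closely in polynomial time.

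## 1 Introduction

Correlation clustering [4] partitions a set $V$ on the basis of pairwise evidence. Each pair $e$ has two nonnegative weights. A clustering pays $w_e^+$ if it separates the pair and $w_e^-$ if it keeps the pair together, and the goal is to pay as little as possible. Under the *probability constraint*, which requires $w_e^++w_e^-=1$ for all pairs, the linear-time Pivot algorithm is a 5-approximation in expectation [1].

**Correlation clustering with global weight bounds.** Mandaglio *et al.* [12] replaced the probability constraint with the single inequality $avg^++avg^-\ge\Delta_{max}$. Here $avg^\pm$ are the average weights over all pairs and $\Delta_{max}=\max_e|w_e^+-w_e^-|$. They reweight any such instance into one that obeys the probability constraint, with no loss in approximation.

They also observed that the reweighting can be skipped if the output of the algorithm depends only on the tests $w_e^+>w_e^-$, as it does for Pivot. We call these algorithms *sign-only*. In their experiments, Pivot becomes more competitive as the *target ratio* $t=\Delta_{max}/(avg^++avg^-)$ decreases.

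**This work: the limits of sign-only algorithms.** We ask how far the factor 5 and the range $t\le1$ can be improved within this class. Let $\rho_{\rm det}(t)$ and $\rho_{\rm rand}(t)$ be the best worst-case factors of deterministic and randomized sign-only algorithms on instances of target ratio at most $t$, with no limit on running time. We prove the following.

- For every $0<t\le1$, $\rho_{\rm det}(t)=3/(3-2t)$. One algorithm, which is not told $t$, attains the whole curve.
- For $0<t\le3/4$, $\rho_{\rm rand}(t)$ is at most $1+2\frac{1-\sqrt{1-t}}{1+\sqrt{1-t}}$ and at least this value minus $1/300$. The upper bound is exact at $t=(2k-1)/k^2$ for every integer $k\ge2$.
- At the threshold, $7/3\le\rho_{\rm rand}(1)\le19/7$. The same bounds hold under the probability constraint.
- For every $t>1$, no sign-only algorithm has a finite factor.

**Scope of the results.** The lower bounds need no complexity assumption. For $t\ge1$ they hold on arbitrarily large instances. For $t<1$ the sharpest ones use graphs of bounded size, and Section 5.1 gives a slightly weaker bound for large graphs.

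The upper bounds are attained up to any fixed $\varepsilon>0$ in polynomial time when $t<1$ is fixed. At $t=1$ they are not claimed to be efficient. We do not determine $\rho_{\rm rand}(1)$ exactly.

**Contributions and outline.** We turn the question into one about unweighted graphs (Section 4.1), give hard graphs (Section 4.2), and construct clusterings that match or approach the resulting bounds (Section 4.3). The main theorems are in Section 4.4 and the efficient algorithms in Section 4.5. Section 5 compares the bounds and extends them to algorithms that also receive global information about the weights.

## 2 Related Work

**Correlation clustering.** The closest earlier result is due to Bansal *et al.* [4]. Under the probability constraint, running an $\alpha$-approximation for unweighted complete graphs on the signs gives factor $2\alpha+1$. By [12], this extends to $t\le1$.

With an exact solver this gives 3, so the upper bound $\rho_{\rm det}(1)\le3$ is not new. In polynomial time, the $(1.3865+\varepsilon)$-approximation of García-Soriano and Schohn [10], which builds on [6], gives about $3.773$; see [16] for later work on the unweighted problem. No progress on $\alpha$ can bring $2\alpha+1$ below 3. Our randomized bound is below 3 even at $t=1$.

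We know of no earlier lower bound for the whole sign-only class in this setting. Algorithms that read the magnitudes do much better than $7/3$ at $t=1$, since they inherit the unweighted factor through the reductions of [8] and [12].

**Optimization with hidden weights.** The loss caused by seeing only comparisons is called *distortion* in social choice [14]. It has been studied for matching, clustering and cuts with hidden metric weights [2,17]. Our weights need not be metric.

Lemma 1 adapts the extreme-scenario argument of minmax-regret optimization with interval data (see [11], and [13] for randomized solutions). We also use the greedy cut of [15], the bad-triangle analysis of [1], exhaustive sampling [3], and the Frank–Wolfe method [9]. Stars and complete bipartite graphs are familiar hard examples for linear programming relaxations (see, e.g., [7]).

## 3 Problem Definition

Let $n=|V|\ge2$ and $N=\binom n2$. Sums over $e$ range over all $N$ pairs unless stated otherwise. A missing edge has both weights equal to zero.

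*Problem 1 (Min-CC).* Given weights $w_e^+,w_e^-\ge0$, find a partition $\mathcal C$ of $V$ that minimizes
$$obj(\mathcal C)=\sum_{e\text{ inside a cluster}}w_e^-+\sum_{e\text{ between clusters}}w_e^+ .$$

We write $OPT$ for the minimum and assume, as in [12], that $\Delta_{max}>0$.

**Definition 1 (Target ratio [12]).** *Let $avg^\pm=\frac1N\sum_ew_e^\pm$. The class $\mathcal I_t$ consists of the instances with $\Delta_{max}/(avg^++avg^-)\le t$.*

Thus $\mathcal I_1$ is the class covered by [12]. It contains all instances that obey the probability constraint.

**Definition 2 (Sign-only algorithm).** *A pair is* positive *if $w_e^+>w_e^-$, and* negative *otherwise. The* sign graph *$H$ has vertex set $V$ and the positive pairs as edges. A* sign-only algorithm *maps $H$ to a clustering, or to a distribution over clusterings if it is randomized. It has* factor $\rho$ *on $\mathcal I_t$ if $\mathbb E[obj(\mathcal C)]\le\rho\cdot OPT$ on every instance of $\mathcal I_t$.*

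Pivot is sign-only. It repeatedly picks a uniformly random unclustered vertex and clusters it with its unclustered neighbors in $H$.

*Problem 2.* Determine $\rho_{\rm det}(t)$ and $\rho_{\rm rand}(t)$, the infima of the factors on $\mathcal I_t$ of deterministic and of randomized sign-only algorithms. The algorithm may depend on $t$.

A *mistake* of a clustering is a positive pair that it separates or a negative pair that it keeps together. We write $D(\mathcal C)$ for the set of mistakes, and abbreviate $D=D(\mathcal C)$ and $D^*=D(\mathcal C^*)$.

For $0<t\le1$ we use the parameters
$$s=\frac1t-1,\qquad \theta=\frac{1-\sqrt{1-t}}{1+\sqrt{1-t}},\qquad y_0=\frac{1-\theta}2,\qquad \delta=\max\{0,\,3\theta-1\}.$$
Then $t=4\theta/(1+\theta)^2$ and $\theta s=y_0^2$. Also, $\delta=0$ exactly when $t\le3/4$. Expanding the square shows that, for every real $y$,
$$y(1-y)=\theta\,(y+s)-(y-y_0)^2. \tag{1}$$

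## 4 Theoretical Results and Algorithms

Throughout this section $0<t\le1$, except in Theorem 3.

### 4.1 Eliminating the weights

The factor of a sign-only algorithm is governed by how many of its mistakes a competing clustering can avoid.

**Definition 3 (Tailored instance).** *Given $H$, a clustering $\mathcal C^*$ with $|D^*|<N$, and $\eta\in(0,1)$, the instance $I(H,\mathcal C^*,\eta)$ has sign graph $H$ and $w_e^++w_e^-=1+s$ on every pair. Its gap $|w_e^+-w_e^-|$ is $\eta$ on $D^*$ and 1 elsewhere.*

This instance has target ratio exactly $t$, and for $t=1$ it obeys the probability constraint. Its objective is
$$obj(\mathcal C)=\tfrac12\big(sN+(1-\eta)|D^*|\big)+|D\setminus D^*|+\eta\,|D\cap D^*|. \tag{2}$$

**Lemma 1.** *Let $\beta\ge0$. A sign-only algorithm has factor $1+2\beta$ on $\mathcal I_t$ if and only if, for every graph $H$ and every clustering $\mathcal C^*$, its output $\mathcal C$ on $H$ satisfies*
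$$\mathbb E\,|D\setminus D^*|\le\beta\,\big(|D^*|+sN\big). \tag{3}$$

*Proof.* Assume (3). Take an instance of $\mathcal I_t$, scaled so that $\Delta_{max}=1$. Put $g_e=|w_e^+-w_e^-|\in[0,1]$ and $W=\sum_e\min\{w_e^+,w_e^-\}$. Then $obj(\mathcal C)=W+\sum_{e\in D}g_e$.

The bound on the target ratio says that $2W+\sum_eg_e\ge(1+s)N$. For an optimal clustering $\mathcal C^*$ we therefore have
$$2\,OPT\ \ge\ sN+\sum_e(1-g_e)+2\sum_{e\in D^*}g_e\ \ge\ sN+|D^*|.$$
Moreover, $obj(\mathcal C)-OPT\le|D\setminus D^*|$. By (3), the expectation of the right side is at most $2\beta\cdot OPT$.

Conversely, assume that the factor is $1+2\beta$. If $|D^*|=N$, then (3) is trivial. Otherwise $\mathbb E[obj(\mathcal C)]\le(1+2\beta)\,obj(\mathcal C^*)$ on $I(H,\mathcal C^*,\eta)$. The distribution of $\mathcal C$ does not depend on $\eta$. Substituting (2) and letting $\eta\to0$ gives (3). □

### 4.2 Hard sign graphs

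**Lemma 2.** *If $H$ is complete bipartite with sides $A$ and $B$, then every clustering makes at least $|A||B|-|B|$ mistakes.*

*Proof.* The clustering into singletons makes $|A||B|$ mistakes. Forming a cluster from $i$ vertices of $A$ and $j$ vertices of $B$ saves
$$ij-\binom i2-\binom j2=\frac{i+j-(i-j)^2}2\le\frac{i+j-|i-j|}2\le j .$$
The total saving over all clusters is thus at most $|B|$. □

The first hard graph has three optimal clusterings whose sets of mistakes are pairwise disjoint.

**Lemma 3.** *Let $H$ be the star with center $c$ and leaves $1,2,3$. Let $\mathcal C_i$ isolate leaf $i$ and group the other three vertices, and put $D_i=D(\mathcal C_i)$. Then $|D_i|=2$, and every clustering satisfies*
$$\frac13\sum_{i=1}^3|D\setminus D_i|\ge\frac43,\qquad \max_i|D\setminus D_i|\ge2 .$$

*Proof.* For $\{i,j,k\}=\{1,2,3\}$ we have $D_i=\{ci,jk\}$. These three sets partition the six pairs, so $\sum_i|D\setminus D_i|=2|D|$. Lemma 2 with $B=\{c\}$ gives $|D|\ge2$, which proves the first inequality. The second follows because the maximum is an integer. □

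In the second family, a random optimal clustering errs on every pair with the same probability.

**Lemma 4.** *For an integer $k\ge2$ let $r_k=\frac{k-1}{2k-1}$. On the instances of $\mathcal I_t$ with sign graph $K_{k,k}$, every randomized sign-only algorithm has factor at least*
$$L_k(t)=1+\frac{2r_k(1-r_k)}{r_k+s}.$$

*Proof.* Here $N=k(2k-1)$. By Lemma 2, every clustering makes at least $k(k-1)=r_kN$ mistakes.

Draw $\mathcal C^*$ independently of the algorithm, as follows. With probability $r_k$ it is a single cluster. Otherwise its clusters are the edges of a uniformly random perfect matching of $K_{k,k}$.

A negative pair lies in $D^*$ with probability $r_k$. A positive pair does so with probability $(1-r_k)\frac{k-1}k$, which also equals $r_k$. Hence
$$\mathbb E|D^*|=r_kN,\qquad \mathbb E|D\setminus D^*|=(1-r_k)\,\mathbb E|D|\ge r_k(1-r_k)N.$$
The proof of Lemma 1 applies to each sign graph separately. Averaging (3) over $\mathcal C^*$ gives $\beta\ge r_k(1-r_k)/(r_k+s)$. □

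### 4.3 Clusterings that are hard to improve on

An optimal clustering of $H$ can be a poor answer when it makes many mistakes, because a competitor may avoid all of them. For that case we use a bipartition that is right on at least half of the pairs on which *any* given competitor is right.

**Lemma 5.** *For every $H$ one can find, in $O(n^2)$ time, a clustering with at most two clusters such that every clustering $\mathcal C^*$ satisfies*
$$|D\setminus D^*|\le\tfrac12\big(N-|D^*|\big).$$

*Proof.* Start with $A=B=\emptyset$ and scan the vertices. Put a vertex in $B$ if it forms strictly more negative pairs with the current $A$ than with the current $B$. Otherwise put it in $A$. Let $\mathcal C$ consist of the nonempty sets among $A$ and $B$.

Let $m_{\rm out}$ count the negative pairs between $A$ and $B$, and $m_{\rm in}$ the negative pairs inside them. An insertion into $B$ raises $m_{\rm out}-m_{\rm in}$ by at least 1, and an insertion into $A$ does not lower it. So $m_{\rm out}-m_{\rm in}\ge|B|$ at the end, and
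$$|D|=m_{\rm in}+|A||B|-m_{\rm out}\le|A||B|-|B| .$$

The clusterings $\mathcal C$ and $\mathcal C^*$ treat a pair alike in two cases. Either the pair joins $A$ to $B$ and $\mathcal C^*$ separates it, or it lies inside $A$ or $B$ and $\mathcal C^*$ keeps it together. These pairs are exactly the mistakes of $\mathcal C^*$ on the complete bipartite graph with sides $A$ and $B$. By Lemma 2 there are at least $|A||B|-|B|\ge|D|$ of them.

The remaining pairs form $D\triangle D^*$, so $|D\triangle D^*|\le N-|D|$. It follows that
$$2|D\setminus D^*|=|D\triangle D^*|+|D|-|D^*|\le N-|D^*|. \qquad\square$$

We now turn to randomized clusterings. Let $Y\subseteq[0,1]^N$ be the convex hull of the indicator vectors of the sets $D(\mathcal C)$. A point of $Y$ lists the mistake probabilities of some random clustering. Let $\pi\in Y$ be the point given by Pivot.

**Lemma 6.** *Every $y\in Y$ satisfies $\delta^2\sum_e\pi_e(1-y_e)\le24\sum_e(y_e-y_0)^2$.*

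*Proof.* We may assume $\delta>0$. Call a triangle *bad* if exactly two of its pairs are positive. Every clustering errs on some pair of a bad triangle $T$, so $\sum_{e\in T}y_e\ge1$.

As in [1], Pivot errs on a pair $uv$ exactly when some vertex $x$ that forms a bad triangle with $u$ and $v$ is picked while all three are unclustered. That step removes $u$ or $v$, so it happens for at most one $x$.

The three vertices of a bad triangle $T$ have the same probability $p_T$ of being picked while all three are unclustered. Hence $\pi_e=\sum_{T\ni e}p_T$, and
$$\sum_e\pi_e(1-y_e)=\sum_Tp_T\sum_{e\in T}(1-y_e)\le2\sum_Tp_T .$$

On the other hand, $\sum_{e\in T}(y_e-y_0)\ge1-3y_0=\delta/2$. By Cauchy–Schwarz, $\sum_{e\in T}(y_e-y_0)^2\ge\delta^2/12$. Since $\pi_e\le1$,
$$\sum_e(y_e-y_0)^2\ \ge\ \sum_Tp_T\sum_{e\in T}(y_e-y_0)^2\ \ge\ \frac{\delta^2}{12}\sum_Tp_T .$$
The two displays together give the claim. □

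Set
$$\lambda=\frac{24}{24+\delta^2},\qquad \beta_t=\lambda\theta,\qquad Q(y)=\sum_e\Big[\big(\beta_t+(1-\lambda)\pi_e\big)y_e+\frac\lambda2y_e^2\Big].$$
For $y\in Y$, define the random clustering $\mathrm{Mix}(y)$ as follows. With probability $\lambda$, draw from a distribution whose mistake probabilities are $y$. Otherwise run Pivot. The quadratic term of $Q$ rewards distributions that spread their mistakes over many pairs.

**Lemma 7.** *Let $y\in Y$ and $\mathcal C=\mathrm{Mix}(y)$. Let $\mathcal C^*$ be any clustering and $y^*$ the indicator vector of $D^*$. Then*
$$\mathbb E|D\setminus D^*|\le\beta_t\big(|D^*|+sN\big)+\langle\nabla Q(y),\,y-y^*\rangle .$$

*Proof.* The mistake probabilities of $\mathcal C$ are $z=\lambda y+(1-\lambda)\pi$, and $\nabla Q(y)_e=\beta_t+z_e$. Therefore
$$\mathbb E|D\setminus D^*|-\beta_t|D^*|=\sum_ez_e-\langle\nabla Q(y),y^*\rangle=\langle\nabla Q(y),y-y^*\rangle+\sum_e\big[z_e(1-y_e)-\beta_ty_e\big].$$
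By (1), the last sum equals
$$\beta_tsN-\lambda\sum_e(y_e-y_0)^2+(1-\lambda)\sum_e\pi_e(1-y_e).$$
Since $1-\lambda=\lambda\delta^2/24$, Lemma 6 shows that this is at most $\beta_tsN$. □

### 4.4 Ultimate bounds

**Theorem 1.** *For every $0<t\le1$,*
$$\rho_{\rm det}(t)=\frac3{3-2t}.$$
*A single deterministic sign-only algorithm, with unrestricted running time, attains this factor for all such $t$.*

*Proof.* Note that $1+\frac2{1+3s}=\frac3{3-2t}$.

For the lower bound, apply (3) to the star of Lemma 3, where $N=6$. This gives $2\le\beta(2+6s)$, that is, $\beta\ge1/(1+3s)$.

For the upper bound, let $\mu$ be the least number of mistakes of a clustering of $H$. If $\mu\le N/3$, output a clustering with $\mu$ mistakes. Otherwise output the clustering of Lemma 5. We claim that every $\mathcal C^*$ satisfies
$$|D\setminus D^*|\le\min\{|D^*|,\,N/3\}. \tag{4}$$
In the first case this holds because $|D|=\mu\le|D^*|$. In the second case $|D^*|>N/3$, so $\frac12(N-|D^*|)<N/3<|D^*|$.

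The minimum in (4) is at most the weighted mean
$$\frac{|D^*|+3s\cdot N/3}{1+3s}.$$
So (3) holds with $\beta=1/(1+3s)$. □

**Theorem 2.** *For every $0<t\le1$,*
$$\sup_{k\ge2}L_k(t)\ \le\ \rho_{\rm rand}(t)\ \le\ U(t):=1+\frac{48\,\theta}{24+\delta^2}\ <\ \rho_{\rm det}(t).$$
*In particular:*

1. *If $t=(2k-1)/k^2$ for an integer $k\ge2$, then $\rho_{\rm rand}(t)=\frac{2k+1}{2k-1}$.*
2. *If $t\le3/4$, then $1+2\theta-\frac1{300}\le\rho_{\rm rand}(t)\le1+2\theta$.*
3. *At $t=1$ we have $\frac73\le\rho_{\rm rand}(1)\le\frac{19}7$.*

*Proof.* The lower bound is Lemma 4.

For the upper bound, let $y$ minimize $Q$ over the compact convex set $Y$. Then $\langle\nabla Q(y),y-y^*\rangle\le0$ for all $y^*\in Y$. By Lemmas 7 and 1, $\mathrm{Mix}(y)$ has factor $1+2\beta_t=U(t)$. It depends only on $H$ and $t$.

For the strict inequality, observe that
$$\frac1{1+3s}=\frac{12\,\theta}{8+(3\theta-1)^2}\ \ge\ \theta\ \ge\ \lambda\theta .$$
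The first inequality is strict when $\theta<1$, and the second is strict when $\theta=1$.

Now let $t\le3/4$, so that $\theta\le1/3$, $s\ge1/3$ and $U(t)=1+2\theta$. By (1),
$$U(t)-L_k(t)=\frac{2(r_k-y_0)^2}{r_k+s}=\frac{\big(\theta-\frac1{2k-1}\big)^2}{2(r_k+s)}. \tag{5}$$
This vanishes when $\theta=1/(2k-1)$, that is, when $t=(2k-1)/k^2$. This proves item 1.

Consecutive terms of $\frac13,\frac15,\frac17,\dots$ differ by at most $2/15$, so one of them lies within $1/15$ of $\theta$. Since $r_k+s\ge2/3$, the corresponding value of (5) is at most $\frac1{225}\cdot\frac34=\frac1{300}$. This proves item 2.

At $t=1$ we have $s=0$, $\theta=1$ and $\delta=2$. Hence $L_2(1)=7/3$ and $U(1)=19/7$, which is item 3. □

**Theorem 3.** *For every $t>1$, no sign-only algorithm, deterministic or randomized, has a finite factor on $\mathcal I_t$.*

*Proof.* Add isolated vertices to the star of Lemma 3 until $N/(N-2)\le t$. For $i\in\{1,2,3\}$ and $\eta\in(0,1)$, define an instance with this sign graph as follows. The smaller weight of every pair is 0. The larger weight is $\eta$ on $D_i$ and 1 elsewhere.

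This instance lies in $\mathcal I_t$ and has $OPT\le2\eta$. Apply Lemma 3 to the output restricted to the star. For some $i$ the expected cost is at least $4/3$. Now let $\eta\to0$. □

### 4.5 Algorithms

The upper bounds above use exact optimization. When $t<1$, the term $sN$ in (3) absorbs a small additive error, and the following standard tool suffices. The method is that of Arora *et al.* [3], and we include a proof for completeness.

**Lemma 8.** *Fix $\eta>0$. Given $H$ and rational costs $c_e\in[0,2]$, one can find in deterministic polynomial time a clustering that minimizes $\sum_{e\in D}c_e$ up to an additive error $\eta N$.*

*Proof.* Let $M$ be the symmetric matrix with zero diagonal that has entry $c_e$ on positive pairs and $-c_e$ on negative pairs. If $X$ is the vertex–cluster incidence matrix, the cost equals a constant minus $\frac12\langle X,MX\rangle$.

Give the clusters of an optimal solution independent uniform labels from $\{1,\dots,q\}$, and merge clusters with equal labels. This lowers $\langle X,MX\rangle$ by at most $2n^2/q$ in expectation. So some $n\times q$ incidence matrix $X^*$ loses at most that much.

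Sample $r$ vertices uniformly with replacement. From their labels in $X^*$, form the empirical estimate $Z$ of $MX^*$. Each entry of $Z$ is unbiased and has standard deviation at most $2n/\sqrt r$. Hence some sample gives $\|Z-MX^*\|_1\le2qn^2/\sqrt r$, where the norm is entrywise.

Enumerate all $(nq)^r$ labeled samples. For each one, use linear programming to maximize
$$\langle X,Z\rangle-\|MX-Z\|_1$$
over row-stochastic $n\times q$ matrices $X$. This objective never exceeds $\langle X,MX\rangle$. For the good sample, its value at $X^*$ is at least $\langle X^*,MX^*\rangle-4qn^2/\sqrt r$.

Since $M$ has zero diagonal, $\langle X,MX\rangle$ is affine in each row of $X$. We can therefore make the rows integral one at a time without decreasing it. Return the best clustering found. As $n^2\le4N$, large enough constants $q$ and $r$ give error at most $\eta N$. □

---
**Algorithm 1** SignDet

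**Input:** sign graph $H$; accuracy $\eta$

1. Compute a clustering $\mathcal C$ by Lemma 8 with unit costs.
2. If $|D(\mathcal C)|\le N/3+\eta N$, return $\mathcal C$.
3. Otherwise return the clustering of Lemma 5.

---
**Algorithm 2** SignRand

**Input:** sign graph $H$; bound $t$; accuracy $\eta\in(0,1)$

1. Let $\hat\pi$ be the mistake frequencies in $\lceil\eta^{-2}\rceil$ independent runs of Pivot. Let $\hat Q$ be $Q$ with $\hat\pi$ in place of $\pi$.
2. Let $y$ be the mistake vector of an arbitrary clustering.
3. Apply Lemma 8 with costs $\nabla\hat Q(y)$, and let $y'$ be the mistake vector of the result.
4. If $\langle\nabla\hat Q(y),y-y'\rangle>\eta N$, replace $y$ with $(1-\eta)y+\eta y'$ and go to Step 3.
5. Return $\mathrm{Mix}(y)$, using the convex combination built above and fresh randomness.

---

**Corollary 1.** *Fix $0<t<1$ and $\varepsilon>0$. On $\mathcal I_t$ there are polynomial-time sign-only algorithms with factor $\frac3{3-2t}+\varepsilon$ (deterministic) and $U(t)+\varepsilon$ (randomized).*

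*Proof.* If Algorithm 1 reaches Step 3, then every clustering makes more than $N/3$ mistakes, so (4) holds. If it stops at Step 2, then (4) holds with an extra term $\eta N$. By Lemma 1, its factor is at most $\frac3{3-2t}+2\eta/s$.

For Algorithm 2 we may assume that $\theta$ is rational. Otherwise we increase $t$ slightly, using that $U$ is continuous.

The entries of $\nabla\hat Q$ lie in $[0,2]$, and $0\le\hat Q\le2N$ on $Y$. Each update lowers $\hat Q$ by at least $\eta^2N-\frac\lambda2\eta^2N\ge\eta^2N/2$. So there are at most $4/\eta^2$ updates.

At termination, $\langle\nabla\hat Q(y),y-y^*\rangle\le2\eta N$ for every $y^*\in Y$. Consequently,
$$\langle\nabla Q(y),y-y^*\rangle\le2\eta N+\|\pi-\hat\pi\|_1 .$$
Each $\hat\pi_e$ is unbiased with standard deviation at most $\eta/2$, so $\mathbb E\|\pi-\hat\pi\|_1\le\eta N/2$. Apply Lemma 7 conditionally on $\hat\pi$, take expectations, and use Lemma 1. The factor is at most $U(t)+5\eta/s$.

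Since $s>0$, a small enough rational $\eta$ proves both claims. □

## 5 Consequences

### 5.1 Analysis of the bounds

Table 1 evaluates Theorems 1 and 2. The guarantee given for Pivot in [12] is 5 in every column.

*Table 1: Best factors of sign-only algorithms with unrestricted running time.*

| $t$ | $7/16$ | $5/9$ | $3/4$ | $8/9$ | $1$ |
|---|---|---|---|---|---|
| Deterministic (exact) | $24/17$ | $27/17$ | $2$ | $27/11$ | $3$ |
| Randomized, lower bound | $9/7$ | $7/5$ | $5/3$ | $65/33\approx1.970$ | $7/3$ |
| Randomized, upper bound | $9/7$ | $7/5$ | $5/3$ | $193/97\approx1.990$ | $19/7$ |

**Pivot is not optimal in its class.** This follows from the usual example of a clique with one edge removed. Give one pair the weights $(w^+,w^-)=(\frac12,\frac12)$ and all other pairs $(1,0)$. Then $OPT=\frac12$, while Pivot pays $\frac12+\frac{2(n-2)}n$ in expectation. Its factor on $\mathcal I_1$ is therefore exactly 5.

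**Large instances.** Suppose a guarantee is required only above some fixed number of vertices. Lemma 4 still applies to all large $k$, and gives the lower bound
$$\lim_{k\to\infty}L_k(t)=1+\frac{2\theta}{1+\theta^2}=\frac2{2-t}.$$
For $t\le3/4$, this differs from $U(t)$ by $2\theta^3/(1+\theta^2)\le1/15$. At $t=1$ the bounds 3 and $7/3$ lose nothing on large instances, as we show next.

### 5.2 Application to algorithms with global information

The condition of [12] is checked from three statistics of the weights. One may hope that richer statistics would help the algorithm. Call a function of the instance a *global statistic* if it is unchanged when the vertices are relabeled. Examples are $avg^\pm$, $\Delta_{max}$, the histogram of weight pairs, the spectra of the weight matrices, and $OPT$ itself.

**Theorem 4.** *Suppose an algorithm receives the sign graph and any collection of global statistics.*

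1. *For $0<t\le1$, its factor on $\mathcal I_t$ is at least $\frac3{3-2t}$ if it is deterministic, and at least $1+\frac{4t}{9-6t}$ if it is randomized.*
2. *Let $n$ be a multiple of 4. On $n$-vertex instances that obey the probability constraint, its factor is at least 3 if it is deterministic.*
3. *Suppose it also receives $b$ bits that may depend arbitrarily on the weights and on its random coins. On the instances of item 2, its factor is at least $\frac73-\sqrt{6b/n}$.*

*Proof.* For item 1, let $H$ be the star of Lemma 3 and fix $\eta$. The three instances $I(H,\mathcal C_i,\eta)$ differ only by a permutation of the leaves, so the algorithm receives the same input on all of them. By (2), on instance $i$ we have
$$OPT\le3s+1+\eta,\qquad obj(\mathcal C)\ge3s+1-\eta+|D\setminus D_i|.$$
Apply Lemma 3 and let $\eta\to0$.

For items 2 and 3, take $t=1$ and let $H$ consist of $m=n/4$ disjoint copies of the star. For $x\in\{1,2,3\}^m$, let $\mathcal C_x$ use $\mathcal C_{x_j}$ on copy $j$, and put $D_x=D(\mathcal C_x)$. The instances $I(H,\mathcal C_x,\eta)$ are isomorphic, so they have the same global statistics. By (2),
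$$OPT\le m(1+\eta),\qquad obj(\mathcal C)\ge m(1-\eta)+|D\setminus D_x|. \tag{6}$$

Against a deterministic algorithm, choose each $x_j$ by Lemma 3. Then $|D\setminus D_x|\ge2m$, and letting $\eta\to0$ gives item 2.

For item 3, choose $x$ uniformly at random and fix the coins of the algorithm. The algorithm now has at most $2^b$ possible outputs. For each of them, $|D\setminus D_x|$ is at least the sum of the contributions of the $m$ stars. These contributions are independent. Each has mean at least $4/3$ by Lemma 3, and each varies in an interval of length 2.

By Hoeffding's lemma, each centered sum is sub-Gaussian with variance proxy $m$. The expected maximum of $K$ such variables, or of their negatives, is at most $\sqrt{2m\ln K}$ [5, Ch. 2]. However the $b$ bits are chosen, we thus have
$$\mathbb E|D\setminus D_x|\ge\tfrac43m-\sqrt{2mb\ln2}.$$
Average over the coins, substitute in (6), and let $\eta\to0$. The factor is at least $\frac73-\sqrt{8b\ln2/n}$, and $8\ln2<6$. □

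Item 3 covers the practice of running a randomized algorithm many times and keeping the clustering of least weighted cost, because the $b$ bits can name the best run. Even the best of $2^{o(n)}$ runs of a sign-only algorithm has factor at least $7/3-o(1)$ on $\mathcal I_1$.

## 6 Conclusions

For algorithms that read only signs, the range $t\le1$ of Mandaglio *et al.* cannot be extended. Within that range the factor 5 can be lowered, to exactly $3/(3-2t)$ deterministically and further with randomization. At $t=1$ it cannot go below $7/3$, whatever global statistics are supplied.

Two questions remain open. The first is the value of $\rho_{\rm rand}(1)$, which we conjecture to be $7/3$. The second is whether a polynomial-time sign-only algorithm can reach factor 3 or less at $t=1$, where the additive errors of Section 4.5 are no longer affordable.
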